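# Controllability and the Attainable Set of the Age-Structured Chemostat with Substrate Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which age distributions can be produced in an age-structured chemostat when the only input is the dilution rate, which is non-negative and has no prescribed upper bound. We assume increasing saturating kinetics (such as Monod kinetics), Lipschitz birth and consumption moduli, a viable population, and an inlet concentration above a threshold.

We first prove exact controllability on every finite age interval that ends before reproduction and consumption cease. On such an interval, every initial state can be steered to every Lipschitz profile that obeys bounds on its size and a one-sided bound on its slope. These bounds disappear as the inlet concentration grows.

We then determine the set of full states that can be approached from every initial state. For populations without old-age mortality or senescence, it consists exactly of the states that satisfy an explicit monotonicity condition and a mass balance. The corresponding age distributions fill an explicit convex set as the inlet concentration tends to infinity. For general vital rates, the set is the closure of the states that satisfy these two conditions and a non-starvation condition on the oldest cohorts.

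## 1. Introduction

The operator of a chemostat usually has one actuator, the pump that sets the dilution rate (see [16]). Dilution removes cells of all ages in the same proportion. Consequently, in age-structured models without a substrate equation, it changes the size of the population but has no effect on its normalized age distribution. The control designs for those models regulate one scalar and leave the rest to the ergodic theorem (see [10], [15]).

The model of Toth and Kot [18] couples the age structure to a substrate. Karafyllis, Theodosis and Krstic [12] proved that it is a well-posed control system, and they named stability, stabilization, controllability and optimal control as the next problems. Sufficient conditions for global stability under constant dilution have since been found in [13]. Feedback stabilization was obtained in [11] for moduli that reduce the model to three ordinary differential equations. We know of no controllability result for the model.

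Controllability results for the Lotka–McKendrick equation typically use an additive input, which inserts or removes individuals of selected ages (see [4], [8], [14]), or take the fertility itself as the input (see [17]). The closest result for a chemostat is [1], where a trait-structured population is steered into a target set defined by one scalar inequality.

In the present model the input reaches the fertility only through the substrate, and only in one direction. The pump can raise the substrate concentration at will, but only the cells can lower it. How fast they do so depends on the age profile that we are trying to change. Under the assumptions of Section 2, and for inlet concentrations above a threshold, we prove the following.

1) The age profile is exactly controllable on any interval $[0,A]$ that ends before reproduction and consumption cease. The initial state is arbitrary, and the target obeys the bounds (3.1). From the equilibrium any time $T>A$ suffices, and no time $T<A$ does.

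2) The set of full states that can be approached from every initial state is described by a monotonicity condition and a mass balance. These are necessary and sufficient for populations without old-age mortality or senescence. For general vital rates the description also involves a non-starvation condition and a closure. The threshold on the inlet concentration does not depend on the target.

3) For populations without old-age mortality or senescence, the attainable age distributions fill a convex set as the inlet concentration tends to infinity. In this limit, optimizing a linear functional of the final age distribution is a linear program.

Several ideas come from elsewhere. A rescaled birth rate plays the role of a flat output [7]. The form of the answer resembles the attainable sets of scalar conservation laws, which are described by Oleinik-type inequalities [2]. Lemma 4 is a quantitative weak ergodic theorem in the tradition of [9], proved by a Doeblin argument (compare [3]). Gradual deformation of trajectories is in the spirit of [5]. Removing the dilution by an exponential factor and holding the substrate constant are known devices (see [1], [11]).

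The main new ingredient is the substrate signal (4.7). It is close to the substrate history of the target in a weak norm, and it decreases slowly enough to be realized by a population that is still far from the target.

Section 2 recalls the model and introduces the history of a state. The results are stated in Section 3 and proved in Section 4. Section 5 lists what remains open, and the Appendix contains the proofs of the lemmas.

**Notation**

* $\mathbb R_+=[0,+\infty)$, $\langle\varphi,g\rangle=\int_0^{+\infty}\varphi(a)g(a)da$, and $f[t]$ is the profile $a\mapsto f(t,a)$.
* A *test function* is a Lipschitz function $\varphi$ with $|\varphi|\le1$ and $|\varphi'|\le1$.
* For $g\in L^1(\mathbb R_+)$, $\|g\|_*$ is the supremum of $\langle\varphi,g\rangle$ over all test functions. Thus $\|g\|_*\le\|g\|_1$, with equality when $g\ge0$. For $x=(g,z)\in L^1(\mathbb R_+)\times\mathbb R$ we set $\|x\|=\|g\|_*+|z|$.
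* For a function $u$ on a compact interval $J$, $[u]_J$ is the supremum of $\int_{J'}u\varphi$ over all subintervals $J'\subseteq J$ and all test functions.
* The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $\mu,\beta,k,q,S^*$ and on any parameters shown as subscripts. They never depend on $S_{in}$.

## 2. The Age-Structured Chemostat Model

The model is

$$\frac{\partial f}{\partial t}(t,a)+\frac{\partial f}{\partial a}(t,a)=-(\beta(a)+D(t))f(t,a),\tag{2.1}$$

$$f(t,0)=\mu(S(t))\langle k,f[t]\rangle,\tag{2.2}$$

$$\dot S(t)=D(t)(S_{in}-S(t))-\mu(S(t))\langle q,f[t]\rangle.\tag{2.3}$$

Here $f$ is the age density, $S$ the substrate concentration, $S_{in}$ its inlet value and $D$ the dilution rate. As in [12], the functions $\mu,\beta,k,q$ are non-negative, bounded and continuous, $\mu$ is $C^1$ with $\mu(0)=0$, and $k,q\not\equiv0$. We write

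$$\ell(a)=\exp\Big(-\int_0^a\beta(s)ds\Big),\qquad K=k\ell,\qquad Q=q\ell,\qquad M=\sup\mu.$$

The state space $X$ consists of the pairs $(f,S)\in L^1(\mathbb R_+)\times(0,S_{in})$ for which $f$ is continuous and positive, $f(a)\to0$ as $a\to+\infty$, and $f(0)=\mu(S)\langle k,f\rangle$. It carries the metric of $L^1\times\mathbb R$. An *input* is a function $D\in L^\infty_{loc}(\mathbb R_+;\mathbb R_+)$.

We use the following facts from [12, Theorems 1, 2 and Lemmas 1, 2]. Every $\xi\in X$ and every input give a unique global weak solution $\phi(t,\xi;D)=(f[t],S(t))\in X$, which depends continuously on $\xi$. The density is given by integration of (2.1) along characteristics, and $\|f[t]\|_1\le e^{M\|k\|_\infty t}\|f[0]\|_1$.

The following assumption is in force throughout.

**(A)** *The functions $k,q$ are globally Lipschitz, $\mu'(S)>0$ for all $S\ge0$, and $S\mu'(S)\to0$ as $S\to+\infty$. There exists $S^*>0$ with $\mu(S^*)\int_0^{+\infty}K(a)da>1$.*

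Monod kinetics satisfy the conditions on $\mu$. The last condition, in which the integral may be infinite, says that the population can grow. We fix any such $S^*$, set $m^*=\mu(S^*)$, and define $D^*>0$ by $m^*\int_0^{+\infty}K(a)e^{-D^*a}da=1$. We always take $S_{in}>S^*$. The input $D^*$ then has the equilibrium $(f^*,S^*)$, where

$$f^*=(S_{in}-S^*)\rho^*,\qquad \rho^*(a)=\frac{D^*\ell(a)e^{-D^*a}}{m^*\int_0^{+\infty}Q(s)e^{-D^*s}ds}.\tag{2.4}$$

Some statements also use the following assumption.

**(B)** *$\liminf_{a\to+\infty}K(a)>0$ and $\liminf_{a\to+\infty}Q(a)>0$.*

Equivalently, $\beta$ is integrable and $k,q$ are bounded away from zero at large ages. This is what we mean by a population without old-age mortality or senescence. It places no restriction on any bounded age interval, so maturation delays are allowed.

**Definition 1:** *Let $\mathcal R(\xi)$ be the set of all states $\phi(t,\xi;D)$, where $t\ge0$ and $D$ is an input. The attainable set is $\mathcal A=\bigcap_{\xi\in X}cl(\mathcal R(\xi))$, with closures taken in $X$.*

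The closure is unavoidable, because for $a>t$ the profile is a multiple of the transported initial profile.

**Definition 2:** *The history of $(f,S)\in X$ consists of the following functions of $t\le0$:*

$$g_f(t,a)=\frac{\ell(a)f(a-t)}{\ell(a-t)},\qquad m_f(t)=\frac{g_f(t,0)}{\langle k,g_f[t]\rangle},\qquad z_f(t)=S_{in}-S-\int_t^0m_f(s)\langle q,g_f[s]\rangle ds.\tag{2.5}$$

*We consider two conditions on the state.*

**(H1)** *$m_f(t)<\mu(S_{in})$ for all $t\le0$ and, with $S_f=\mu^{-1}(m_f)$, the function $w_f=z_f/(S_{in}-S_f)$ is positive and non-decreasing.*

**(H2)** *$z_f(t)\to0$ as $t\to-\infty$.*

**Remark 1:** Suppose that the state is the value at time $0$ of a solution defined on an interval of negative times. Integration along characteristics shows that, on this interval,

$$S_f(t)=S(t),\qquad w_f(t)=\exp\Big(-\int_t^0D(s)ds\Big).$$

Thus one state records the whole past input. Condition (H1) says that the recorded dilution rate is non-negative. Condition (H2) says that past consumption accounts for the whole deficit $S_{in}-S$.

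For example, let $k=q=1$ and $\beta=0$. Then $m_f(-a)$ is the hazard rate $h(a)=f(a)/\int_a^{+\infty}f$, and (H2) is the classical balance $S+\|f\|_1=S_{in}$. Given (H2), the monotonicity in (H1) is the distributional inequality $(\mu^{-1}(h))'\le h\,(S_{in}-\mu^{-1}(h))$.

## 3. Main Results

The first theorem concerns exact controllability.

**Theorem 1:** *Let $T>A>0$, and suppose that neither $k$ nor $q$ vanishes identically on $(A,+\infty)$. There exist $c_*>0$ and $\Sigma>S^*$ such that the following hold for every $S_{in}\ge\Sigma$ and every Lipschitz function $F$ on $[0,A]$ with*

$$e^{-c_*S_{in}}\le F\le c_*S_{in},\qquad F'\le c_*S_{in}F\quad\text{a.e.}\tag{3.1}$$

*i) There is an input for which the solution starting at $(f^*,S^*)$ satisfies $f(T,a)=F(a)$ for all $a\in[0,A]$.*

*ii) For every $\xi\in X$ there is $T_0$, independent of $F$, such that for every $T'\ge T_0$ some input steers $\xi$ to a state with $f(T',a)=F(a)$ for all $a\in[0,A]$.*

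Every positive Lipschitz function satisfies (3.1) when $S_{in}$ is large. The next result shows that the bound $A$ on the time is optimal. It also shows that, in general, the two upper bounds in (3.1) can be improved only by a constant factor.

**Proposition 1:** *i) If $T<A$, the restrictions to $[T,A]$ of the profiles reachable at time $T$ from a given state are all proportional to one another.*

*ii) If $k\le Rq$ and $k'\ge-Rk$ for some $R>0$, then every $(f,S)\in\mathcal R(f^*,S^*)$ satisfies $f\le C_RS_{in}$ and $f'\le C_RS_{in}f$ a.e.*

Our main theorem describes the attainable set.

**Theorem 2:** *For every $S_{in}>S^*$, every state in $\mathcal A$ satisfies (H1). Moreover, there exists $\Sigma>S^*$, depending only on $\mu,\beta,k,q,S^*$, such that the following hold for every $S_{in}\ge\Sigma$.*

*i) $\mathcal A$ is the closure in $X$ of the set of states that satisfy (H1), (H2) and $S_f(t)\ge S^*$ for all sufficiently negative $t$.*

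*ii) If (B) holds, then a state belongs to $\mathcal A$ if and only if it satisfies (H1) and (H2).*

One threshold serves all targets. The history of the target may oscillate arbitrarily fast, and it need not approach an equilibrium in the remote past. The function $w_f$ may be constant on long intervals, where the constraint $D\ge0$ is active. In part ii) the history may also contain arbitrarily long and deep starvation periods.

**Corollary 1:** *Let $S_{in}\ge\Sigma$, with $\Sigma$ as in Theorem 2. Consider a periodic solution whose input has the same period. If (B) holds, or if $S\ge S^*$ along this solution, then each of its states can be approached from every initial state.*

No stability of the periodic solution is required. The last theorem identifies the limit of large inlet concentration. Let $\mathcal K$ be the convex set of probability densities $p$ on $\mathbb R_+$ that satisfy

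$$\frac{p(a)}{\ell(a)}\le M\int_0^{+\infty}K(s)\frac{p(a+s)}{\ell(a+s)}ds\quad\text{for a.e. }a\ge0.\tag{3.2}$$

**Theorem 3:** *Suppose that (B) holds, and let $\mathcal P(S_{in})=\{f/\|f\|_1:(f,S)\in\mathcal A\}$. Then $\mathcal P(S_{in})\subseteq\mathcal K$, and the $L^1$ distance from each $p\in\mathcal K$ to $\mathcal P(S_{in})$ tends to zero as $S_{in}\to+\infty$. Consequently, for every $\psi\in L^\infty(\mathbb R_+)$,*

$$\lim_{S_{in}\to+\infty}\ \sup_{p\in\mathcal P(S_{in})}\langle\psi,p\rangle=\sup_{p\in\mathcal K}\langle\psi,p\rangle.\tag{3.3}$$

When $\psi$ is the indicator of an age interval, (3.3) gives the limit of the largest attainable fraction of cells in that interval.

## 4. Proofs

We first pass to a linear system and state five lemmas. We then prove Theorem 1 and Proposition 1. The central construction is Proposition 2, from which Theorem 2 follows.

For a measurable signal $m$ with values in $(0,M]$, consider the linear system for $x=(g,z)$:

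$$\frac{\partial g}{\partial t}+\frac{\partial g}{\partial a}=-\beta g,\qquad g(t,0)=m(t)P(t),\qquad\dot z(t)=m(t)N(t).\tag{4.1}$$

Here and below,

$$P=\langle k,g\rangle,\qquad N=\langle q,g\rangle,\qquad B=mP,\qquad\rho=g/z,\qquad n=N/z.$$

System (4.1) does not involve $S_{in}$. If $(f,S)$ solves (2.1)–(2.3) and $w=\exp(\int_0^tD)$, then $x=w\,(f,S_{in}-S)$ solves (4.1) with $m=\mu(S)$, and $f=(S_{in}-S)\rho$.

Solutions of (4.1) are understood along characteristics. Thus, for bounded $\varphi$ and $t\ge s$,

$$\langle\varphi,g[t]\rangle=\langle\varphi_{t-s},g[s]\rangle+\int_s^t(\varphi\ell)(t-t')\,m(t')P(t')dt',\qquad\varphi_h(a):=\varphi(a+h)\frac{\ell(a+h)}{\ell(a)}.\tag{4.2}$$

For $\varphi=k$ this is a linear Volterra equation, which has a unique continuous solution $P$. We record three consequences of (4.2) and (A).

* Positive data give positive solutions, and then $P,N,z$ are non-decreasing functionals of $m$.
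* If $\varphi$ is bounded and Lipschitz, so is $\varphi_h$, uniformly in $h\ge0$.
* $|\dot P|+|\dot N|\le C\|g\|_1$ almost everywhere.

The first lemma tells us which substrate signals can be realized.

**Lemma 1:** *Let $(f_0,S_0)\in X$ and $S\in C^0([0,T];(0,S_{in}))$. Let $x$ be a positive solution of (4.1) with $m=\mu(S)$ and $\rho[0]=f_0/(S_{in}-S_0)$. Suppose that $w=z/(S_{in}-S)$ is non-decreasing.*

*i) If $S$ is Lipschitz and $S(0)=S_0$, then $((S_{in}-S)\rho,S)$ is the solution of (2.1)–(2.3) from $(f_0,S_0)$ with input*

$$D=\frac{\dot w}{w}=mn+\frac{\dot S}{S_{in}-S}.\tag{4.3}$$

*ii) If $S(0)\ge S_0$ and $\xi_j\to(f_0,S_0)$ in $X$, then there are inputs $D_j$ with $\phi(T,\xi_j;D_j)\to((S_{in}-S(T))\rho[T],S(T))$ in $L^1\times\mathbb R$.*

**Lemma 2:** *For every initial state there is an input for which $S(t)=S^*$ for all large $t$ and $\|f[t]-f^*\|_1\to0$. Consequently, $\mathcal A=cl(\mathcal R(f^*,S^*))$.*

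A *reference* is a positive solution $\bar x$ of (4.1) on $(-\infty,0]$, with signal $\bar m$, such that $\bar z(-\infty)=0$ and at least one of the following holds:

(I) $\bar m\ge m^*$ on $(-\infty,0]$;

(II) assumption (B).

Quantities belonging to a reference carry a bar.

**Lemma 3:** *There is $\sigma\in(0,1]$ such that, for every reference, the three quantities $\bar P/\bar z$, $\bar n$ and $\|\bar\rho\|_1$ stay in $[\sigma,1/\sigma]$.*

Since $\frac{d}{dt}\ln\bar z=\bar m\bar n$, it follows that $\int_{-\infty}^0\bar m=+\infty$. It also follows that $|\dot{\bar n}|\le C$. For a positive solution $x$ of (4.1) we write

$$E(t)=\|\rho[t]-\bar\rho[t]\|_*.$$

**Lemma 4:** *There are $C_1,\gamma,c_0,E_*>0$ with the following property. Let $\bar x$ be a reference, and let $x$ be a positive solution of (4.1) on $[s,0]$ with the same signal $\bar m$. If $\rho[s]=\rho^*$ or $E(s)\le E_*$, then for all $t\in[s,0]$*

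$$n(t)\ge c_0,\qquad E(t)\le C_1\exp\Big(-\gamma\int_s^t\bar m\Big)E(s).$$

**Lemma 5:** *For every $\Theta>0$ there is $C_\Theta$ with the following property. Let $x,\tilde x$ be positive solutions of (4.1) on a compact interval $J$, with signals $m,\tilde m$ and the same initial value $(\rho_0,1)$. If $\|\rho_0\|_1\le\Theta$, $\int_J\tilde m\le\Theta$ and $[m-\tilde m]_J\le1$, then*

$$\|\rho[t]-\tilde\rho[t]\|_*\le C_\Theta[m-\tilde m]_J\quad\text{for all }t\in J.$$

The constant $C_\Theta$ does not depend on the length of $J$.

**Proof of Theorem 1:** In this proof constants may depend on $A$ and $T$, but not on $c_*$ or $F$.

Choose $\varepsilon\in(0,T-A]$ so small that neither $k$ nor $q$ vanishes identically on $(A+\varepsilon,+\infty)$, and that $\mu(2S^*)\langle k_t,\rho^*\rangle>m^*\langle k,\rho^*\rangle$ for $t\in[0,\varepsilon]$. Since we may wait at the equilibrium, we can assume $T=A+\varepsilon$. There are $b>0$ and a bounded $L^1$ neighborhood $U$ of $\rho^*$ such that all $\rho_0\in U$ satisfy

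$$\begin{aligned}&\langle k_t,\rho_0\rangle\ge b,\quad\langle q_t,\rho_0\rangle\ge b&&\text{for }t\in[0,T],\\&\mu(2S^*)\langle k_t,\rho_0\rangle\ge B_0:=m^*\langle k,\rho_0\rangle&&\text{for }t\in[0,\varepsilon].\end{aligned}\tag{4.4}$$

By Lemma 2, both assertions follow if we reach $F$ at time $T$ from every state $((S_{in}-S^*)\rho_0,S^*)\in X$ with $\rho_0\in U$.

We prescribe the birth rate and compute the input from it. Let $B$ be Lipschitz on $[0,T]$, with $B(0)=B_0$ and $0<B\le B_0$. Define $g$ along characteristics from $g[0]=\rho_0$ and $g(t,0)=B(t)$. Set $m=B/P$ and $z=1+\int_0^tmN$. Then

$$b\le P\le C,\qquad b\le N\le C,\qquad|\dot P|\le C,\qquad1\le z\le C_0,\tag{4.5}$$

with constants independent of $B$ and $\rho_0$.

For $\lambda\in[1,2C_0]$ choose

$$B(t)=\frac{\lambda F(T-t)}{S_{in}\,\ell(T-t)}\quad\text{for }t\in[\varepsilon,T],$$

and let $\ln B$ be affine on $[0,\varepsilon]$ with $B(0)=B_0$. Suppose that $2C_0c_*\le m^*b\,\ell(A)$. Then $B\le m^*b\le B_0$ on $[\varepsilon,T]$, and $B\le B_0$ on $[0,\varepsilon]$. So (4.5) applies, and (4.4) gives $m\le\mu(2S^*)$ on $[0,T]$. Hence $S=\mu^{-1}(m)$ is Lipschitz, takes values in $(0,2S^*]$, and satisfies $S(0)=S^*$.

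Let $S_{in}\ge\max(1,4S^*)$. We use the lower bound on $F(A)$ for $t\in[0,\varepsilon]$ and the slope bound for $t\in[\varepsilon,T]$. Together with (4.5), they give

$$\frac{\dot m}{m}=\frac{\dot B}{B}-\frac{\dot P}{P}\ge-C(1+c_*S_{in}+\ln S_{in}).$$

Since $\mu'\ge c$ on $[0,2S^*]$, the function (4.3) satisfies

$$D\ge m\Big(\frac b{C_0}-C\,\frac{1+c_*S_{in}+\ln S_{in}}{S_{in}}\Big).$$

This is positive when $c_*$ is small and $S_{in}$ is large. Lemma 1(i) then gives a solution with

$$f(T,a)=\frac{\lambda\,(1-S(T)/S_{in})}{z(T)}\,F(a)\quad\text{for }a\in[0,A].$$

The factor in front of $F$ is continuous in $\lambda$. It is less than $1$ at $\lambda=1$ and at least $1$ at $\lambda=2C_0$. It therefore equals $1$ for some $\lambda$. ◁

**Proof of Proposition 1:** For $a\ge T$ we have $f(T,a)=f(0,a-T)\ell(a)/(\ell(a-T)w(T))$, which proves i).

For ii), the inequality $k\le Rq$ gives $\frac d{dt}\|g\|_1\le R\dot z$. Hence $\|f[t]\|_1\le\|f^*\|_1+RS_{in}\le C_RS_{in}$. By (2.2) and integration along characteristics, $f\le C_RS_{in}$.

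Since $\mu'$ is bounded, (2.3) gives $\dot m\ge-C_RS_{in}m$. By (4.2) and $k'\ge-Rk$, we have $\dot P\ge-(R+\|\beta\|_\infty)P$. Thus $\dot B\ge-C_RS_{in}B$. This remains true when $B$ is extended to $t<0$ by $B(0)e^{D^*t}$. The slope bound now follows from $f(t,a)=\ell(a)B(t-a)/w(t)$. ◁

**Proposition 2:** *There is $\Sigma>S^*$ such that the following holds for $S_{in}\ge\Sigma$. Suppose that a state satisfies (H1) and (H2), and that either (B) holds or $S_f\ge S^*$ on $(-\infty,0]$. Then this state belongs to $\mathcal A$.*

**Proof:** The history $\bar x=(g_f,z_f)$ of the target is a reference, with $\bar m=\mu(\bar S)$ and $\bar S=S_f$. We start from the equilibrium at a remote time $s$ and build a realizable signal that approaches $\bar S$.

*Choice of constants.* Let $C_q$ satisfy $|\langle q,g\rangle|\le C_q\|g\|_*$ for all $g$, and let $E_0=\|\rho^*\|_1+1/\sigma$. Choose, in this order:

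* $\kappa\in(0,\min(1,E_*)]$ with $C_q(C_1+1)\kappa\le\sigma/4$;
* $\Theta\ge E_0+1$ with $C_1e^{-\gamma\Theta}E_0\le\kappa/4$, which also gives $C_1e^{-\gamma\Theta}\le1/4$;
* $\varepsilon\in(0,1]$ with $C_\Theta\varepsilon\le\min(\kappa/4,\,c_0/(2C_q))$, where $C_\Theta$ comes from Lemma 5;
* $\theta_0\in(0,1/2]$ with $\theta_0/\sigma\le c_0/4$.

These numbers depend only on $\mu,\beta,k,q,S^*$, so generic constants may depend on them. Below we choose $L\ge4S^*$ large, and then $\Sigma\ge L$ large. Let $S_{in}\ge\Sigma$.

*A new substrate coordinate.* Set $Y=-S_{in}\ln(1-S/S_{in})$ and define $\nu(Y)=\mu(S)$. Then $\min(Y,S_{in})/2\le S\le Y$ and $\nu'(Y)=\mu'(S)e^{-Y/S_{in}}$. Hence

$$Y\nu'(Y)\le S\mu'(S)\le C\nu(Y),\qquad c_L\le\nu'\le C\ \text{ on }[0,L],\qquad Y\nu'(Y)\le\omega_L\ \text{ for }Y\ge L,\tag{4.6}$$

where $\omega_L=\sup_{S\ge L/2}S\mu'(S)$. By (A), $\omega_L\to0$ as $L\to+\infty$.

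For $w=z/(S_{in}-S)$ we have $S_{in}\ln w=Y+S_{in}\ln z+\text{const}$. So $w$ is non-decreasing exactly when $dY+S_{in}mn\,dt\ge0$ in the sense of measures. By (H1), $\bar Y$ is continuous, has locally bounded variation, and satisfies $d\bar Y\ge-S_{in}\bar m\bar n\,dt$.

*The signal.* Fix an integer $i\ge1$ and choose $s<0$ with $\int_s^0\bar m=i\Theta$. Let $\tau(t)=\int_s^t\bar m$. Split $[s,0]$ into the intervals $J_j=[t_j,t_{j+1}]$, $0\le j<i$, where $\tau(t_j)=j\Theta$. Define

$$\delta=(1-\theta_0)\min\big(1,2^{1-\tau/\Theta}\big),\qquad\theta=1-\delta.$$

Then $\theta\ge\theta_0$ and $0\le\dot\theta\le\delta\bar m$. On $J_j$ we have $2^{-j-1}\le\delta\le2^{1-j}$. Define $Y$ on $[s,0]$ by

$$\begin{gathered}Y=\theta\bar Y+\delta\eta,\qquad\delta\dot\eta=-S_{in}\theta\bar n\,\Delta_1,\qquad\eta(s)=L,\\\Delta_1:=\nu(\min(Y,L))-\nu(\min(\bar Y,L)).\end{gathered}\tag{4.7}$$

This is a scalar differential equation for $\eta$, with a right-hand side that is continuous in $t$ and Lipschitz in $\eta$. We have $\Delta_1\le0$ when $\eta=0$, and $\Delta_1\ge0$ when $\eta=L$. So the solution exists on $[s,0]$ and stays in $[0,L]$.

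Let $S$ be the substrate signal corresponding to $Y$, and let $m=\nu(Y)$. Let $x$ solve (4.1) with this signal and $x(s)=(\rho^*,1)$. Finally, set

$$\Delta_2=m-\bar m-\Delta_1=\nu(\max(Y,L))-\nu(\max(\bar Y,L)).$$

<u>Fact 1:</u> $m\ge c\bar m$ and $|\Delta_2|\le C\omega_L\delta\bar m$.

Proof of Fact 1: We have $Y\ge\theta_0\bar Y$, so the first inequality in (4.6) gives $m\ge\theta_0^C\bar m$. Next,

$$\theta\max(\bar Y,L)\le\max(Y,L)\le\max(\bar Y,L).$$

Therefore $|\Delta_2|\le\omega_L\ln(1/\theta)\le\omega_L\delta/\theta_0$. If $\bar Y\le L$, then $\Delta_2=0$. If $\bar Y>L$, then $\bar m\ge m^*$. This proves the second estimate.

<u>Fact 2:</u> $[m-\bar m]_{J_j}\le(C\omega_L+C_L/S_{in})\,2^{-j}$.

Proof of Fact 2: Fact 1 gives $\int_{J_j}|\Delta_2|\le C\omega_L2^{-j}$. It remains to treat $\Delta_1$.

Let $y=\min(\bar Y,L)$. Then $\min(Y,L)\ge\theta y+\delta\eta$ and $y\le\bar m/c_L$. By (4.6),

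$$\Delta_1\ge c_L\delta\eta-C\delta y\ge\delta(c_L\eta-C_L\bar m).$$

Thus $\dot\eta/S_{in}\le-c_L\eta+C_L\bar m$, with new constants. We integrate over $J_j$ and use $0\le\eta\le L\le S_{in}$. This gives $\int_{J_j}\eta\,dt\le C_L$, however long $J_j$ may be.

For a test function $\varphi$, the function $\delta\varphi/(\theta\bar n)$ and its derivative are bounded by $C2^{-j}$ on $J_j$. Integration by parts over a subinterval $J'$ gives

$$\Big|\int_{J'}\Delta_1\varphi\,dt\Big|=\frac1{S_{in}}\Big|\int_{J'}\dot\eta\,\frac{\delta\varphi}{\theta\bar n}\,dt\Big|\le\frac{C2^{-j}}{S_{in}}\Big(2L+\int_{J_j}\eta\,dt\Big)\le\frac{C_L2^{-j}}{S_{in}}.$$

This proves Fact 2. We take $L$, and then $\Sigma$, so large that $[m-\bar m]_{J_j}\le\varepsilon2^{-j}$ for all $j$.

<u>Fact 3:</u> $E\le(C_1+1)\kappa2^{-j}$ on $J_j$ for $j\ge1$, and $n-\theta\bar n\ge c\delta$ on $[s,0]$.

Proof of Fact 3: On each $J_j$, let $\tilde x$ be the solution with signal $\bar m$ and $\tilde x(t_j)=x(t_j)$. After division by $z(t_j)$, Lemma 5 compares $x$ with $\tilde x$. Lemma 4 compares $\tilde x$ with $\bar x$.

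On $J_0$ we obtain $n\ge c_0/2$, and hence $n-\theta\bar n\ge c_0/4$. We also obtain

$$E(t_1)\le C_1e^{-\gamma\Theta}E_0+C_\Theta\varepsilon\le\kappa/2.$$

Suppose that $j\ge1$ and $E(t_j)\le\kappa2^{-j}$. Then $E(t_j)\le E_*$ and $\|\rho[t_j]\|_1\le1/\sigma+1\le\Theta$, so both lemmas apply. For $t\in J_j$ they give

$$E(t)\le\Big(C_1e^{-\gamma(\tau(t)-j\Theta)}+\tfrac14\Big)\kappa2^{-j}.$$

This proves the stated bound on $J_j$. It also gives $E(t_{j+1})\le\kappa2^{-j-1}$, which closes the induction. Finally, on $J_j$ with $j\ge1$,

$$n-\theta\bar n\ge\delta\bar n-C_qE\ge\sigma\delta-\tfrac\sigma4\,2^{-j}\ge\tfrac\sigma2\,\delta.$$

<u>Fact 4:</u> For $L$ and then $\Sigma$ large enough, $z/(S_{in}-S)$ is non-decreasing on $[s,0]$.

Proof of Fact 4: By (4.7),

$$dY=\theta\,d\bar Y+\big(\dot\theta(\bar Y-\eta)+\delta\dot\eta\big)dt\ge-\big(S_{in}\theta\bar n(\bar m+\Delta_1)+L\delta\bar m\big)dt.$$

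Since $\bar m+\Delta_1=m-\Delta_2$, Facts 1 and 3 give

$$\begin{aligned}dY+S_{in}mn\,dt&\ge\Big(S_{in}\big(m(n-\theta\bar n)+\theta\bar n\Delta_2\big)-L\delta\bar m\Big)dt\\&\ge S_{in}\delta\bar m\Big(c-C\omega_L-\frac L{S_{in}}\Big)dt.\end{aligned}$$

The constants $c,C$ do not depend on $L$, so the last factor is positive for $L$ and then $\Sigma$ large. This proves Fact 4. The choices of $L$ and $\Sigma$ depend neither on the target nor on $i$.

*Conclusion.* We have $Y(s)\ge L/2$, so $S(s)\ge L/4\ge S^*$. By Fact 4 and Lemma 1(ii), the pair $((S_{in}-S(0))\rho[0],S(0))$ is a limit of states in $\mathcal R(f^*,S^*)$.

Now let $i\to+\infty$. On compact subsets of $(-\infty,0]$, we have $\delta\to0$, $E\to0$ and $S\to\bar S$ uniformly. For $a<|s|$,

$$\rho(0,a)=\ell(a)\,m(-a)\,\langle k,\rho[-a]\rangle\exp\Big(-\int_{-a}^0mn\,dt\Big),\tag{4.8}$$

and the same formula holds for the reference. Hence $\rho[0]\to\bar\rho[0]$ pointwise. Moreover, $\|\rho[0]\|_1\to\|\bar\rho[0]\|_1$, because $E(0)\to0$. By Scheffé's lemma, $\rho[0]\to\bar\rho[0]$ in $L^1$. The target therefore belongs to $cl(\mathcal R(f^*,S^*))=\mathcal A$. ◁

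**Proof of Theorem 2:** Extend a solution starting at $(f^*,S^*)$ to earlier times by the equilibrium. By Remark 1, every state in $\mathcal R(f^*,S^*)$ satisfies (H1), (H2) and $S_f(t)=S^*$ for all sufficiently negative $t$. With Lemma 2, this shows that $\mathcal A$ is contained in the closure described in i).

Conversely, let a state satisfy (H1), (H2) and $S_f\ge S^*$ on $(-\infty,t_*]$, where $t_*<0$. The pair $\xi_*=(g_f[t_*]/w_f(t_*),S_f(t_*))$ belongs to $X$. Its history is the original one, shifted in time and rescaled. Proposition 2 gives $\xi_*\in cl(\mathcal R(f^*,S^*))$. Lemma 1(ii), applied to $S_f$ on $[t_*,0]$, shows that the original state lies in the same closure. Since $\mathcal A$ is closed, i) follows.

We next prove that (H1) is necessary for every $S_{in}>S^*$. Let $(f_j,S_j)\in\mathcal R(f^*,S^*)$ converge to $(f,S)\in X$. Since $\beta$ is bounded, $g_{f_j}[t]\to g_f[t]$ in $L^1$, locally uniformly in $t$. Also $g_{f_j}(\cdot,0)\to g_f(\cdot,0)$ in $L^1_{loc}$. The function $\langle k,g_f[t]\rangle$ is continuous and positive. Thus $m_{f_j}\to m_f$ in $L^1_{loc}$, and almost everywhere along a subsequence. Moreover, $z_{f_j}\to z_f$ pointwise.

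The limit $z_f$ is non-negative and strictly increasing on $(-\infty,0]$, so it is positive. The inequality $w_{f_j}\le1$ means that $m_{f_j}\le\mu(S_{in}-z_{f_j})$. We pass to the limit and use continuity to get $m_f\le\mu(S_{in}-z_f)<\mu(S_{in})$ everywhere. Finally, $w_f$ is continuous and is an almost everywhere limit of non-decreasing functions. So (H1) holds.

Suppose now that (B) holds. Lemma 3 gives $z_{f_j}(t)\le\|g_{f_j}[t]\|_1/\sigma$, and this inequality passes to the limit. Since $\inf\ell>0$, we obtain $z_f(t)\le C\int_{-t}^{+\infty}f$, which gives (H2). The sufficiency in ii) is Proposition 2. ◁

**Proof of Corollary 1:** Extend the solution periodically to negative times. The input has positive integral over a period, since otherwise $S$ would be strictly decreasing. By Remark 1, each state of the solution satisfies (H1), and $z_f(t)\le S_{in}w_f(t)\to0$ as $t\to-\infty$. Theorem 2 applies. ◁

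**Proof of Theorem 3:** Inequality (3.2) says that $m_p\le M$, where $g_p$ and $m_p$ are defined by (2.5). So (H1) gives $\mathcal P(S_{in})\subseteq\mathcal K$.

The set $\mathcal K$ is convex and contains $\rho^*/\|\rho^*\|_1$. It therefore suffices to approximate a positive $p\in\mathcal K$. Set $\bar g=g_p$, $\bar m=m_p$ and $\bar z(t)=\int_{-\infty}^t\bar m\bar N$. This integral is finite by estimate (A1) of the Appendix, whose proof does not involve $\bar z$. Thus $\bar x$ is a reference.

Solve (4.1) with signal $\bar m$, starting from $(\rho^*,1)$ at time $s$. Lemma 4, formula (4.8) and Scheffé's lemma show that $\rho[0]\to\bar\rho[0]$ in $L^1$ as $s\to-\infty$. Fix $s$ for which the error is small.

Approximate $\bar m$ in $L^1(s,0)$ by $m=\mu(S)$, where $S$ is positive and Lipschitz with $S(s)=S^*$. By (4.2) and Gronwall's inequality, this changes $\rho[0]$ arbitrarily little in $L^1$. None of these choices involves $S_{in}$. Since $mn$ has a positive minimum on $[s,0]$, the input (4.3) is positive for all large $S_{in}$. Lemmas 1 and 2 then give $\rho[0]/\|\rho[0]\|_1\in\mathcal P(S_{in})$. Since $\bar\rho[0]$ is a multiple of $p$, this proves the approximation, and (3.3) follows. ◁

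## 5. Conclusions

The substrate turns the dilution rate into a control for the age profile. Under assumption (A), and for a sufficiently large inlet concentration, we have proved exact controllability on finite age intervals and described the attainable set. Under the additional assumption (B), membership in this set is decided by two explicit conditions.

Several questions remain open. We do not know whether Theorem 2 holds for every $S_{in}>S^*$. Without (B), we have no direct test for targets whose history falls below $S^*$ at arbitrarily remote times, or for targets that violate (H2). Finally, we have not treated a prescribed upper bound on $D$, or non-monotone kinetics.

## References

[1] Alvarez-Latuz, C., T. Bayen and J. Coville, "Target Controllability for a Minimum Time Problem in a Trait-Structured Chemostat Model", arXiv:2602.21999.

[2] Ancona, F. and A. Marson, "On the Attainable Set for Scalar Nonlinear Conservation Laws with Boundary Control", *SIAM Journal on Control and Optimization*, 36, 1998, 290–312.

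[3] Bansaye, V., B. Cloez and P. Gabriel, "Ergodic Behavior of Non-Conservative Semigroups via Generalized Doeblin's Conditions", *Acta Applicandae Mathematicae*, 166, 2020, 29–72.

[4] Barbu, V., M. Iannelli and M. Martcheva, "On the Controllability of the Lotka–McKendrick Model of Population Dynamics", *Journal of Mathematical Analysis and Applications*, 253, 2001, 142–165.

[5] Coron, J.-M. and E. Trélat, "Global Steady-State Controllability of One-Dimensional Semilinear Heat Equations", *SIAM Journal on Control and Optimization*, 43, 2004, 549–569.

[6] Feller, W., *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd Edition, Wiley, 1971.

[7] Fliess, M., J. Lévine, P. Martin and P. Rouchon, "Flatness and Defect of Non-Linear Systems: Introductory Theory and Examples", *International Journal of Control*, 61, 1995, 1327–1361.

[8] Hegoburu, N., P. Magal and M. Tucsnak, "Controllability with Positivity Constraints of the Lotka–McKendrick System", *SIAM Journal on Control and Optimization*, 56, 2018, 723–750.

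[9] Inaba, H., "Weak Ergodicity of Population Evolution Processes", *Mathematical Biosciences*, 96, 1989, 195–219.

[10] Karafyllis, I. and M. Krstic, "Stability of Integral Delay Equations and Stabilization of Age-Structured Models", arXiv:1609.09437.

[11] Karafyllis, I., E. Loko, M. Krstic and A. Chaillet, "Global Stabilization of Chemostats with Nonzero Mortality and Substrate Dynamics", arXiv:2502.09310.

[12] Karafyllis, I., D. Theodosis and M. Krstic, "The Age-Structured Chemostat with Substrate Dynamics as a Control System", arXiv:2511.09963.

[13] Karafyllis, I., D. Theodosis and M. Krstic, "Global Stability Analysis of the Age-Structured Chemostat With Substrate Dynamics", arXiv:2603.25276.

[14] Olive, G., "Compactness-Uniqueness Method for Null Controllability", arXiv:2611.14790.

[15] Schmidt, K., I. Karafyllis and M. Krstic, "Yield Trajectory Tracking for Hyperbolic Age-Structured Population Systems", arXiv:1701.05793.

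[16] Smith, H. L. and P. Waltman, *The Theory of the Chemostat*, Cambridge University Press, 1995.

[17] Song, J. and J. Yu, *Population System Control*, Springer, 1988.

[18] Toth, D. and M. Kot, "Limit Cycles in a Chemostat Model for a Single Species with Age Structure", *Mathematical Biosciences*, 202, 2006, 194–217.

## Appendix

**Proof of Lemma 1:** Rescale $x$ so that $z(0)=S_{in}-S_0$. Then $w(0)\ge1$. Choose non-decreasing Lipschitz functions $w_j$ with $w_j(0)=1$, $w_j(T)=w(T)$ and $w_j\to w$ in $L^1(0,T)$. Let $(f_j,S_j)$ be the solution from $\xi_j$ with input $D_j=\dot w_j/w_j$.

The pair $(g_j,z_j)=w_j\,(f_j,S_{in}-S_j)$ solves (4.1) with signal $\mu(S_j)$. Since $w,w_j\ge1$,

$$|S_j-S|=\Big|\frac{z_j}{w_j}-\frac zw\Big|\le|z_j-z|+z\,|w_j-w|.$$

By (4.2), the function $d_j=\|g_j-g\|_1+|z_j-z|$ satisfies

$$d_j(t)\le d_j(0)+\Lambda\int_0^t\big(d_j+|w_j-w|\big)dt',$$

with $\Lambda$ independent of $j$. Gronwall's inequality proves ii). In case i) we may take $\xi_j=(f_0,S_0)$ and $w_j=w$, which gives $d_j\equiv0$. ◁

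**Proof of Lemma 2:** We use the key renewal theorem [6, Chapter XI] in the following form. Let $\pi$ be a probability density on $\mathbb R_+$ with finite mean, and let $y_0$ be continuous and exponentially decaying. Then the locally bounded solution of $y=y_0+\pi*y$ converges to $\int y_0\big/\int a\,\pi(a)da$.

Consider a positive solution of (4.1) with $m\equiv m^*$. The theorem applies to $y(t)=e^{-D^*t}P(t)$ with $\pi(a)=m^*K(a)e^{-D^*a}$, and the limit is positive. By dominated convergence, $e^{-D^*t}x(t)$ converges in $L^1\times\mathbb R$ to a positive multiple of $(\rho^*,1)$. In particular, $z\to+\infty$ and $\rho\to\rho^*$.

We first bring the substrate to $S^*$. If $S(0)<S^*$, a large constant input does so before time $1$, because $\|f[t]\|_1$ is bounded on $[0,1]$ independently of the input. If $S(0)>S^*$, we use $D=0$. Were $S$ to stay above $S^*$, comparison with the signal $m^*$ would make $z=S_{in}-S$ unbounded, which is impossible.

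From then on we apply Lemma 1(i) with $S\equiv S^*$, and obtain $f[t]\to f^*$. Hence $(f^*,S^*)\in cl(\mathcal R(\xi))$ for every $\xi$. Continuous dependence gives $cl(\mathcal R(f^*,S^*))\subseteq\mathcal A$. The reverse inclusion holds by definition. ◁

**Proof of Lemma 3:** We drop the bars. Let $G(t)=\int_{-\infty}^tB$. Since $g(t,a)=\ell(a)B(t-a)$, we have $\|g[t]\|_1\le G(t)$. We claim that $G$ is finite and that

$$cG\le P\le C\|g\|_1\le CG,\qquad cG\le N\le CG.\tag{A1}$$

Then $z=\int_{-\infty}^tBN/P$ is also comparable to $G$, and the lemma follows.

The upper bounds in (A1) are immediate. Once $G$ is known to be finite, $\dot G=B\le CG$ gives

$$G(t-h)\ge e^{-Ch}G(t)\quad\text{for }h\ge0.\tag{A2}$$

*Case (II).* Since $\inf\ell>0$, $G$ is finite. There is $a_0$ with $K,Q\ge c$ on $[a_0,+\infty)$. Thus $P(t),N(t)\ge cG(t-a_0)\ge cG(t)$.

*Case (I).* Define

$$\Psi(a)=\int_a^{+\infty}K(s)e^{-D^*(s-a)}ds,\qquad V(t)=\int_0^{+\infty}\Psi(a)B(t-a)da.$$

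We have $\Psi\le C\ell$, $\Psi(0)=1/m^*$ and $\Psi'=D^*\Psi-K$. Hence $V\le C\|g\|_1$ and

$$\dot V=D^*V+(m/m^*-1)P\ge D^*V.$$

Since $\Psi$ is positive near $0$, there is $h_0>0$ with $\int_{t-h_0}^tB\le CV(t)$. Summing a geometric series gives $G\le CV$. So $G$ is finite and comparable to $V$. Consequently there is a constant $R$ with $G(t-R)\le G(t)/2$ for all $t$.

Choose $I=[a_1,a_2]$, with $0<a_1<a_2$, on which $K\ge c$. For $j\ge2$, the convolution power $1_I^{*j}$ is continuous and positive on $(ja_1,ja_2)$. For suitable $j$ and $R'$ this interval contains $[R',R'+R]$. We iterate the inequality $B\ge m^*K*B$ a total of $j$ times and use (A2):

$$B(t)\ge c\big(G(t-R')-G(t-R'-R)\big)\ge cG(t).$$

Since $P=K*B$ and $N=Q*B$, a further use of (A2) gives (A1). ◁

**Proof of Lemma 4:** We keep $a_0$ and $I=[a_1,a_2]$ from the preceding proof. Normalize $z(s)=\bar z(s)=1$. We use $\tau=\int_s^t\bar m$ as the independent variable, with range $(-\infty,\tau_e]$. The times corresponding to $\tau,\tau'$ are denoted by $t,t'$. By Lemma 3,

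$$e^{-(\tau-\tau')/\sigma}\le\bar z(t')/\bar z(t)\le e^{-\sigma(\tau-\tau')}\quad\text{for }\tau'\le\tau.\tag{A3}$$

*Step 1: A Markov chain.* Let $\hat x$ be a solution on $[s,0]$ with signal $\bar m$, not necessarily positive, with $\|\hat x(s)\|\le1$. Set $r=\hat P/\bar P$ for $\tau\ge0$, and $r=0$ for $\tau<0$. For $\tau\ge0$, equation (4.2) gives

$$r(\tau)=v(\tau)+\int_{-\infty}^\tau\Pi(\tau,\tau')r(\tau')d\tau',\qquad\Pi(\tau,\tau')=K(t-t')\frac{\bar P(t')}{\bar P(t)},\qquad v(\tau)=\frac{\langle k_{t-s},\hat g[s]\rangle}{\bar P(t)}.$$

Here $\Pi(\tau,\cdot)$ is a probability density on $(-\infty,\tau)$. Lemma 3 and (A3) give $\Pi\le Ce^{-\sigma(\tau-\tau')}$ and $|v|\le Ce^{-\sigma\tau}$.

Let $\tau=\tau_0>\tau_1>\dots$ be the Markov chain with transition density $\Pi$. The probability that $j$ consecutive jumps have total length at most $1$ is at most $C^j/j!$. So the expected number of visits to any unit interval is at most $e^C$. For $u\in[0,\tau]$ this gives

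$$\mathbb E\sum_{\tau_j\ge u}e^{-\sigma(\tau_j-u)}\le C.$$

Let $\tau^u$ be the first position of the chain below $u$. Iterating the equation for $r$, and summing over the possible last jumps, we obtain

$$r(\tau)=\mathbb E\,r(\tau^u)+\mathbb E\sum_{\tau_j\ge u}v(\tau_j),\qquad\mathbb P(\tau^u<u-y)\le Ce^{-\sigma y}\quad(y\ge0).\tag{A4}$$

The term containing $v$ is bounded by $Ce^{-\sigma u}$. The choice $u=0$ gives $|r|\le C$.

*Step 2: Minorization.* We show that there are constants $R,h,c>0$ such that, whenever $\tau\ge u+R$, the law of $\tau^u$ has density at least $c$ on $(u-h,u)$.

Set $h=m^*a_1$. Suppose first that $R_0\le\tau-u\le R$, where $R_0$ is a large constant and $R>R_0$ is arbitrary. Let $\tau'\in(u-h,u)$. Then $t-t'\ge R_0/M$ and $\bar P(t')/\bar P(t)\ge c_R$.

In case (II), take $R_0\ge Ma_0$. A single jump then gives density at least $c_R$.

In case (I), $t-t'$ lies in the compact interval $[R_0/M,(R+h)/m^*]$. For $R_0$ large, this interval is covered by finitely many intervals $(ja_1,ja_2)$ with $j\ge2$. Consider the paths with $j$ jumps whose durations, measured in $t$, all lie in $I$. The ratios of $\bar P$ telescope and $d\tau\ge m^*dt$, so these paths contribute density at least

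$$c^j\,1_I^{*j}(t-t')\,\bar P(t')/\bar P(t).$$

Their last jump has length at least $h$ in $\tau$, so $\tau'$ is their first position below $u$. Again the density is at least $c_R$.

Now choose $R$ so that $Ce^{-\sigma(R-R_0)}\le1/2$ in (A4). A chain started at or above $u+R$ then visits $[u+R_0,u+R]$ with probability at least $1/2$. The strong Markov property proves the claim.

*Step 3: Exponential convergence.* Let $O(u)$ be the oscillation of $r$ on $[u,\tau_e]$. For $\gamma>0$, the number $\Omega=\sup_{u\le\tau_e}e^{\gamma u}O(u)$ is finite.

Let $u\ge0$ and take two starting points in $[u+R,\tau_e]$. By Step 2, their positions $\tau^u$ can be coupled so that they coincide with probability at least a constant $c_2>0$. Let $Z$ be the larger of the two values of $u-\tau^u$. By (A4), we can fix $\gamma\in(0,\sigma/2]$, independently of $u$ and of the starting points, so that $\mathbb Ee^{\gamma(R+Z)}\le1+c_2/2$.

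When the two positions differ, the values of $r$ differ by at most $\Omega e^{-\gamma(u-Z)}$. Hence (A4) gives

$$e^{\gamma(u+R)}O(u+R)\le\big(\mathbb Ee^{\gamma(R+Z)}-c_2\big)\Omega+C\le(1-c_2/2)\,\Omega+C.$$

For $u\le R$ we have $e^{\gamma u}O(u)\le C$. Therefore $\Omega\le C$. With $\alpha=r(\tau_e)$, we get $|\alpha|\le C$ and $|r(\tau)-\alpha|\le Ce^{-\gamma\tau}$.

Apply (4.2) to $\hat x-\alpha\bar x$ and use (A3):

$$\|\hat g[t]-\alpha\bar g[t]\|_*\le C+C\int_0^\tau e^{-\gamma\tau'}\bar z(t')d\tau'\le Ce^{-\gamma\tau}\bar z(t).$$

Integration of $d(\hat z-\alpha\bar z)/d\tau=\hat N-\alpha\bar N$ gives the same bound for $|\hat z-\alpha\bar z|$. We apply these bounds to $x-\bar x$, whose initial norm is $E(s)$. By linearity there is $\alpha'$ with

$$|\alpha'-1|\le CE(s),\qquad\|x(t)-\alpha'\bar x(t)\|\le CE(s)e^{-\gamma\tau}\bar z(t).\tag{A5}$$

*Step 4: Normalization.* We show that $N\ge c\bar N$ on $[s,0]$. If $E(s)\le E_*$ and $E_*\le1$ is small enough, this follows from (A5).

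Suppose instead that $\rho[s]=\rho^*$, so that $E(s)\le C$. Then $P,N\ge c$ on $[s,0]$. In case (I) this follows by comparison with the signal $m^*$. In case (II) it follows from the contribution of the initial cells older than $a_0$. By (A3),

$$P/\bar P\ge ce^{-\tau/\sigma},\qquad N/\bar N\ge ce^{-\tau/\sigma}.\tag{A6}$$

The identity in (A4) holds for $x$ itself, with $r,v\ge0$. Taking $u=h$ and using Step 2 and (A6), we get $P/\bar P\ge c$ for $\tau\ge h+R$. By (A5), $|N/\bar N-P/\bar P|\le Ce^{-\gamma\tau}$. So $N\ge c\bar N$ once $\tau$ exceeds a fixed constant, and (A6) covers the remaining values of $\tau$.

Integration gives $z\ge c\bar z$, while (A5) gives $z\le C\bar z$. Thus $n\ge c_0$ for a constant $c_0>0$. Finally,

$$\rho-\bar\rho=\frac{(g-\alpha'\bar g)-(z-\alpha'\bar z)\bar\rho}{z},$$

and (A5) gives the estimate for $E$. ◁

**Proof of Lemma 5:** We have $\int_Jm\le\Theta+1$. By (4.2) and Gronwall's inequality, $\|x\|$ and $\|\tilde x\|$ are at most $C_\Theta$ on $J$. Since $x$ is positive, $P$ and $N$ are bounded and Lipschitz on $J$, with constants $C_\Theta$. The same holds for $t'\mapsto(\varphi\ell)(t-t')P(t')$, for every test function $\varphi$.

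In (4.2) write $mP-\tilde m\tilde P=(m-\tilde m)P+\tilde m(P-\tilde P)$, and split $mN-\tilde m\tilde N$ in the same way. If $s$ is the left end of $J$, this gives

$$\|x(t)-\tilde x(t)\|\le C_\Theta[m-\tilde m]_J+C\int_s^t\tilde m(t')\,\|x(t')-\tilde x(t')\|\,dt'.$$

Gronwall's inequality yields $\|x-\tilde x\|\le C_\Theta[m-\tilde m]_J$. Since $z,\tilde z\ge1$, the estimate for $\rho-\tilde\rho$ follows. ◁
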